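# Sharp Limits of Alternating Gradient Descent-Ascent under Minibatch Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

With exact gradients, alternating gradient descent-ascent (Alt-GDA) has local complexity $O(\kappa)$ on strongly convex-strongly concave games, while simultaneous updates need $\Theta(\kappa^2)$. We determine how much of this speedup survives minibatch sampling when the gradient noise vanishes at the equilibrium. For batch size $b$, both standard implementations, with shared or independent minibatches, have mean-square complexity $\Theta(\kappa+\kappa^2/b)$. We prove a lower bound of $\Omega(\kappa+\kappa^{4/3}/b^{1/3})$ for all constant step sizes and *every* data-independent schedule that shows each minibatch at most once to each player. This bound is attained: it suffices to draw minibatches in pairs and let the players read each pair in opposite orders. At constant batch size, the optimal exponent of single-pass Alt-GDA is therefore exactly $4/3$.

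## 1 INTRODUCTION

Minimax problems $\min_x\max_y f(x,y)$ in machine learning are usually solved by letting the two players take gradient steps in turn. Zhang, Wang, Lessard and Grosse (2022) gave a justification for this practice. On strongly convex-strongly concave (SCSC) games with condition number $\kappa$, Alt-GDA has local complexity $O(\kappa)$. This matches extra-gradient (EG) and is quadratically better than simultaneous GDA (Sim-GDA).

Their theorem assumes exact gradients, whereas their GAN experiments use minibatches. They connect the two by appealing to a curvature-dominated regime, in which a stochastic method should behave like its deterministic version. We test this idea in a very favorable case: every sample loss is convex-concave and stationary at the equilibrium. Even then the $O(\kappa)$ rate fails, and the rate that replaces it depends on which player sees each minibatch first.

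| Schedule | Minibatches read by $x,y,x,y,\dots$ | Local complexity |
|---|---|---|
| Independent | $1,2,3,4,5,6,7,8,\dots$ | $\Theta(\kappa+\kappa^2/b)$ |
| Shared | $1,1,2,2,3,3,4,4,\dots$ | $\Theta(\kappa+\kappa^2/b)$ |
| Crossed | $1,2,2,1,3,4,4,3,\dots$ | $\Theta(\kappa+\kappa^{4/3}/b^{1/3})$ |
| Any single-pass schedule | each at most once per player | $\Omega(\kappa+\kappa^{4/3}/b^{1/3})$ |

**Our contributions.**

1. We prove the lower bound in the last row. The schedule may be aperiodic, randomized and tuned to $\kappa$, with arbitrarily long delays between the two uses of a minibatch.
2. We prove a matching upper bound for the crossed schedule in every dimension. It uses no momentum, extrapolation or variance reduction.
3. We classify all single-pass schedules that repeat a fixed block. The exponent is $4/3$ if both players read every minibatch and each reads half of them first. Otherwise it is $2$.
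4. We show that no fixed block pattern, however often it reuses minibatches, recovers $O(\kappa)$ at a fixed batch size. Same-sample EG does attain that rate.

## 2 PRELIMINARIES

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $[U,V]=UV-VU$. The positive constants $c,c'$ may change from line to line, and $\lesssim,\gtrsim$ hide such constants.

### 2.1 Stochastic Minimax Games

Let $f=\mathbb E f_\xi$, where all sample gradients vanish at the equilibrium, which we place at the origin. Local rates are determined by the Hessians there, so we take

$$f_\xi(x,y)=\tfrac12x^\top A_\xi x+x^\top B_\xi y-\tfrac12y^\top C_\xi y,\qquad z=(x,y)\in\mathbb R^d .$$

**Assumption 1.** Almost surely $0\preceq A_\xi,C_\xi\preceq LI$ and $\|B_\xi\|\le L$. Moreover $\mathbb EA_\xi,\ \mathbb EC_\xi\succeq\mu I$.

We set $\kappa=L/\mu$. The minibatch losses $f_1,f_2,\dots$ are independent, and each averages $b$ independent samples.

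### 2.2 Alt-GDA and Its Sampling Schedules

A *schedule* is a sequence of indices $i_1,i_2,\dots$ chosen independently of the data. With step sizes $\alpha,\beta>0$, one round of Alt-GDA consists of two half-steps:

$$x_{t+1}=x_t-\alpha\nabla_xf_{i_{2t+1}}(x_t,y_t),\qquad y_{t+1}=y_t+\beta\nabla_yf_{i_{2t+2}}(x_{t+1},y_t).$$

The schedule is *single-pass* if neither player uses a minibatch twice. It is a *block schedule of period $k$* if it repeats a fixed pattern of $k$ rounds, with fresh minibatches in each repetition.

For a single-pass block schedule, let $k_x$ count the minibatches in a block that are used first by $x$ and later by $y$. Define $k_y$ symmetrically, so that $k_x+k_y\le k$. The schedule is *balanced* if $k_x=k_y=k/2$. The crossed schedule is balanced, while the shared and independent schedules are not.

### 2.3 Local Convergence Rates

The mean-square rate on a game, and the worst-case complexity of a schedule, are

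$$\rho=\sup_{z_0}\limsup_{t\to\infty}\big(\mathbb E\|z_t\|^2\big)^{1/t},\qquad T=\inf_{\alpha,\beta>0}\ \sup_{\text{games}}\ \frac1{1-\rho}.$$

The supremum is over games satisfying Assumption 1, and the fraction is $\infty$ when $\rho\ge1$. Without noise, $\rho$ is the square of the spectral radius studied by Zhang et al.

For block schedules, these rates transfer to nonquadratic sample losses whose Hessians are equicontinuous at the equilibrium. Indeed, if $\rho^k<r'<r<1$, the quadratic form $V(z_0)=\sum_j (r')^{-j}\mathbb E\|z_{jk}\|^2$ of the linearized iteration contracts in expectation by $r'$ per block. Under the nonlinear iteration it contracts by $r$ near the origin. The maximal inequality for the stopped supermartingale $r^{-j}V(z_{jk})$ then gives linear convergence with probability tending to one as $z_0\to0$.

### 2.4 Revisiting Scalar Bilinear Games

Our lower bounds come from Alt-GDA with unit steps on the sample losses $v_\xi xy$:

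$$\hat x_{t+1}=\hat x_t-v_{2t+1}\hat y_t,\qquad \hat y_{t+1}=\hat y_t+v_{2t+2}\hat x_{t+1}.\tag{1}$$

Here $v_j$ is the average coupling in minibatch $i_j$. The substitution $\psi_{2t}=(-1)^t\hat x_t$, $\psi_{2t+1}=(-1)^t\hat y_t$ gives

$$\psi_{j+1}+\psi_{j-1}=v_j\psi_j.\tag{2}$$

This is a discrete Schrödinger equation with a random potential. Its solutions are bounded when $v_j$ is a small constant, but sampling makes them grow. Strong convexity must offset that growth, which limits the step size.

**Lemma 1.** *Fix a schedule, a batch size, $g,\ell_0\in(0,1]$ and $r\ge2$. Suppose that for each $\ell\in(0,\ell_0]$, some distribution of $v_\xi$ on $[-\ell,\ell]$ gives (1) a mean-square rate of at least $\exp(g\ell^r)$. Then*

$$T\ge c\big(\kappa+\kappa(g\kappa)^{1/(r-1)}\big),$$

*where $c$ depends only on $\ell_0$ and $r$.*

All proofs are in Appendix A.

## 3 A LOWER BOUND FOR EVERY SINGLE-PASS SCHEDULE

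One might hope to arrange the data so that the second use of a minibatch cancels the error caused by the first. Our first result limits this cancellation.

**Theorem 1.** *There is an absolute constant $c>0$ such that, for all $\kappa,b\ge1$, every deterministic or randomized single-pass schedule satisfies*

$$T\ge c\left(\kappa+\frac{\kappa^{4/3}}{b^{1/3}}\right).$$

*The bound already holds for scalar players and two equally likely sample losses, each of which is $\mu$-SCSC.*

The proof distinguishes two kinds of schedules. If few minibatches are reused quickly, we continue the mean coupling in (2) to complex values. There the recursion forgets its past, so its growth can be computed, and the Poisson formula transfers that growth to a real game. If many minibatches are reused quickly, each of them acts to first order like a small rotation. These rotations preserve different ellipses, which forces the determinant of the second moment to increase.

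**Corollary 1.** *Single-pass Alt-GDA has complexity $O(\kappa)$ only if $b=\Omega(\kappa)$. At every batch size, its cost in sample gradients is $bT=\Omega(\kappa^{4/3})$.*

## 4 OPTIMAL LOCAL CONVERGENCE WITH BALANCED SCHEDULES

To see why the reading order matters, consider (1) with centered minibatch couplings of small variance $\sigma^2$. To leading order, one block multiplies the vector $(\mathbb E\hat x^2,\mathbb E\hat y^2)$ by

$$I+\sigma^2\Lambda,\qquad\Lambda=\begin{pmatrix}-2k_y&k\\k&-2k_x\end{pmatrix}.\tag{3}$$

The matrix $\Lambda$ has a positive eigenvalue unless the schedule is balanced. This scalar test turns out to decide the complexity in every dimension.

**Theorem 2.** *Fix a balanced schedule of period $k$. There are $c,c'>0$, depending only on $k$, such that on every game satisfying Assumption 1, the step sizes*

$$\alpha=\beta=\eta\le\frac cL\min\{1,(b/\kappa)^{1/3}\}$$

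*give*

$$\mathbb E\|z_t\|^2\le\frac{c'\sqrt d}{\eta\mu}\,(1-c\eta\mu)^t\,\|z_0\|^2 .$$

*Consequently $T=\Theta(\kappa+\kappa^{4/3}/b^{1/3})$.*

**Theorem 3.** *Every single-pass block schedule that is not balanced has $T=\Theta(\kappa+\kappa^2/b)$, with constants depending only on its period.*

At constant batch size, the standard implementations thus have the same order of complexity as Sim-GDA. Larger batches do not bring their cost below $\kappa^2$ sample gradients. Crossing the minibatches reduces it to $\kappa^{4/3}$.

**Remark 1.** Balance removes the growth of order $\eta^2$. If growth of order $\eta^3$ remained, the exponent would be $3/2$. To rule it out, we study the second-moment map in a weighted Frobenius inner product. There the noise produces a negative commutator term, and a parity argument bounds every cubic term by the available dissipation, up to fourth order.

## 5 REUSING MINIBATCHES

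Reading each minibatch several times does not restore the deterministic rate.

**Theorem 4.** *Fix $b$ and any block schedule of period $k$, not necessarily single-pass. Then $T\ge c\,\kappa^{1+1/(8k-1)}$, where $c$ depends only on $k$ and $b$.*

We do not claim that this exponent is sharp. It suffices to separate Alt-GDA from same-sample EG, whose $O(\kappa)$ rate is known (Mishchenko et al., 2020; Gorbunov et al., 2022).

In our setting that rate is quick to check. Let $J_i$ be the Jacobian of $(\nabla_xf_i,-\nabla_yf_i)$ divided by $4L$. Put $\bar z=z-J_iz$ and $z_+=z-J_i\bar z$. Then

$$\|z_+\|^2\le\|z\|^2-2\bar z^\top J_i\bar z-\tfrac34\|z-\bar z\|^2\le\|z\|^2-z^\top J_iz.$$

Hence $\mathbb E\|z_+\|^2\le(1-\frac1{4\kappa})\|z\|^2$, even for $b=1$.

## 6 RELATED WORK

The closest work is Zhang et al. (2022), whose $O(\kappa)$ bound is the large-batch limit of ours. For general nonquadratic SCSC games, Lee et al. (2024) proved a global $O(\kappa^{3/2})$ bound for Alt-GDA. Negative step sizes (Shugart and Altschuler, 2025) and negative momentum (Shugart et al., 2026) give accelerated global rates. These results use exact gradients. Stochastic alternating methods were analyzed under Polyak-Łojasiewicz conditions by Yang et al. (2020), and with shuffling by Das et al. (2022) and Cho and Yun (2023). We know of no earlier subquadratic bound for Alt-GDA with constant-size i.i.d. minibatches, and of no lower bound that covers all single-pass schedules.

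Sampling is known to undo other deterministic speedups. Kidambi et al. (2018) showed this for heavy-ball momentum, and Chavdarova et al. (2019) for EG with independent samples. Cancelling second-order errors by reversing an order of updates goes back to Strang (1968), and Chae et al. (2024) use it for shuffled EG. The crossed schedule applies this idea across the two players.

Exponential growth in (2) for independent potentials is classical (Furstenberg, 1963; Pastur and Figotin, 1992). The shared schedule corresponds to the random dimer model of Dunlap et al. (1990). Our averaging over a rotation angle follows Herman (1983) and Avila and Bochi (2002). Here it must be confined to a short interval of angles and must allow arbitrary pairings of the potential. The deterministic energy identity in Appendix A.4 is a form of the Householder–John identity for matrix splittings; its bilinear case is the conservation law of Bailey et al. (2020).

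## 7 CONCLUSION

At constant batch size, the best local exponent of single-pass Alt-GDA is $4/3$. The usual sampling rules give $2$, and a change of reading order closes the gap. Our results concern constant step sizes, independent minibatches and mean-square error. Time-varying steps, almost-sure lower bounds and the sharp exponent under repeated use remain open.

## A Technical Proofs

Throughout, $\Omega=\begin{pmatrix}0&-1\\1&0\end{pmatrix}$ when the symbol denotes a matrix.

### A.1 Proof of Lemma 1

Since $T\ge1$, we may assume $\kappa\ge4$. Fix step sizes with finite worst-case complexity $T'$, and let $\eta_-=\min\{\alpha,\beta\}$ and $\eta_+=\max\{\alpha,\beta\}$. Deterministic uncoupled games with curvature $L$ or $\mu$ give

$$\eta_+<2/L,\qquad T'\ge\frac1{2\eta_-\mu}\ge\frac\kappa4.\tag{4}$$

If $\eta_+>\kappa\eta_-$, then $T'\ge\kappa^2/4$, which suffices.

Otherwise, take scalar players with $A_\xi=\eta_+\mu/\alpha$ and $C_\xi=\eta_+\mu/\beta$. Both lie in $[\mu,L]$. Put $p=1-\eta_+\mu\ge\frac12$. The substitution

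$$x_t=\sqrt\alpha\,p^t\hat x_t,\qquad y_t=\sqrt\beta\,p^{t+1/2}\hat y_t$$

turns Alt-GDA into (1) with $v_\xi=\sqrt{\alpha\beta/p}\,B_\xi$. Apply the hypothesis with $\ell=\frac12\ell_0\sqrt{\alpha\beta}\,L\le\ell_0$. The resulting game has $|B_\xi|\le L$ and

$$\rho\ge p^2e^{g\ell^r}\ge\exp(g\ell^r-4\eta_+\mu).$$

Since $\rho<1$ and $(\alpha\beta)^{r/2}\ge\eta_+\eta_-^{r-1}$, we get $(\eta_-L)^{r-1}\lesssim1/(g\kappa)$. Substituting in (4) proves the lemma. ∎

### A.2 A Determinant Inequality

**Lemma 2.** *Let $G$ be a random real $2\times2$ matrix with $\det G=1$ and $\|G\|\le3$. For fixed $\Sigma\succ0$, put $Q=G\Sigma G^\top$. Then, for an absolute $c>0$,*

$$\frac{\det\mathbb EQ}{\det\Sigma}\ge1+c\,\frac{\mathbb E\|Q-\mathbb EQ\|_F^2}{\|\Sigma\|_F^2}.$$

*Proof.* Let $Q'$ be an independent copy of $Q$. The eigenvalues of $Q^{-1}Q'$ are $r$ and $1/r$ for some $r\ge1$. The adjugate is linear on $2\times2$ matrices, so

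$$\frac{\det\mathbb EQ}{\det\Sigma}=\frac{\mathbb E\operatorname{tr}(\operatorname{adj}(Q)Q')}{2\det\Sigma}=\mathbb E\,\frac{r+1/r}2\ge1+\tfrac12\mathbb E(1-1/r)^2.$$

From $Q\succeq Q'/r$ and $Q'\succeq Q/r$ we get $\|Q-Q'\|\le9(1-1/r)\|\Sigma\|$. Finally, $\mathbb E\|Q-Q'\|_F^2=2\,\mathbb E\|Q-\mathbb EQ\|_F^2$. ∎

### A.3 Proof of Theorem 1

In this proof $t$ and $u$ index half-steps. Let $\ell$ be small and put $\lambda=c_0\ell$, where $c_0$ is a sufficiently small absolute constant. Implied constants do not depend on $c_0$.

For $|\omega|\le\ell$, take the two equally likely couplings $2\sin\omega\mp\lambda\cos\omega$, which lie in $[-3\ell,3\ell]$. Then $v_t=2\sin\omega-\varepsilon_t\cos\omega$, where $\varepsilon_t$ is $\lambda$ times an average of $b$ random signs. It is symmetric, bounded by $\lambda$, and has variance $\sigma^2=\lambda^2/b$.

Let $R$ be the rotation by $\vartheta=\pi/2-\omega$, let $Y=e_2e_1^\top$, and define

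$$M_N(\omega)=(I+\varepsilon_NY)R\cdots(I+\varepsilon_1Y)R.$$

For $w_t=M_tw_0$ and $\psi_t=e_1^\top w_t$, we have

$$\psi_{t+1}=e_1^\top Rw_t,\qquad\psi_{t-1}=e_1^\top R^{-1}(I-\varepsilon_tY)w_t.$$

Adding these gives (2). Moreover $(\psi_t,\psi_{t+1})$ is a fixed invertible linear image of $w_t$. Hence $M_{2t}$ has the same growth rate as (1).

We claim that for every deterministic single-pass schedule and all $N\ge N_0(\ell)$,

$$\int_{-\ell}^{\ell}\log\mathbb E\|M_N(\omega)\|_F^2\,d\omega\gtrsim N\sigma^2\ell^3.\tag{5}$$

By Jensen's inequality, (5) then also holds for randomized schedules. Its integrand lies between $0$ and $O(N)$, because $\det M_N=1$ and the factors are bounded. The reverse Fatou lemma along even $N$ gives one $\omega$ for which the logarithm of the rate of (1) is $\gtrsim\sigma^2\ell^2=c_0^2\ell^4/b$. Lemma 1, with $r=4$ and $g$ a constant multiple of $1/b$, then proves the theorem.

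It remains to prove (5). A *pair* consists of two times $t<u\le N$ that use the same minibatch. Different pairs are disjoint, and $u-t$ is odd. Call a pair *short* if $u-t\le m:=\lceil120/\ell\rceil$.

**Case 1: there are fewer than $N/20$ short pairs.**

Pass to the complex coordinates $(w^{(1)}+iw^{(2)},\,w^{(1)}-iw^{(2)})$, and divide by $e^{i\vartheta}$ at each step. With $q=e^{2i\omega}$ and $\theta_t=i\varepsilon_t/2$, a step becomes the composition of

$$(U,V)\mapsto(U,-qV)\quad\text{and then}\quad(U,V)\mapsto\big(U+\theta_t(U+V),\,V-\theta_t(U+V)\big).$$

Start at $(U_0,V_0)=(1,0)$, and allow any $|q|\le1$. The first map does not decrease $|U|^2-|V|^2$, and the second preserves it. So $U_N(q)$ is a polynomial with $|U_N|\ge1$ on the closed disc. Therefore

$$\Phi(q)=\mathbb E\log|U_N(q)|$$

is nonnegative and harmonic there. On the circle, $2\Phi(e^{2i\omega})\le\log\mathbb E\|M_N(\omega)\|_F^2$.

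Take $q=e^{-2\gamma}$ with $10\lambda\le\gamma\le\ell$, and set $\zeta_t=-qV_{t-1}/U_{t-1}$. Then $\zeta_1=0$ and

$$\frac{U_t}{U_{t-1}}=1+\theta_t(1+\zeta_t),\qquad\zeta_{t+1}=-q\left(\zeta_t-\frac{\theta_t(1+\zeta_t)^2}{1+\theta_t(1+\zeta_t)}\right).$$

On the disc $|\zeta|\le1/20$, the last fraction has modulus at most $2|\theta_t|\le\lambda$. The disc is therefore invariant. On it, the update has Lipschitz constant at most $e^{-2\gamma}(1-\lambda)^{-2}\le e^{-\gamma}$. Since $\theta_t$ is imaginary, Taylor expansion gives

$$\log|U_t/U_{t-1}|=\operatorname{Re}(\theta_t\zeta_t)+a_t|\theta_t|^2,\qquad0.4\le a_t\le0.6.$$

At the first use of a minibatch, $\mathbb E[\theta_t\zeta_t]=0$. For a pair $t<u$, replacing $\theta_t$ by zero changes $\zeta_u$ by at most $2|\theta_t|e^{-\gamma(u-t)}$, and makes it independent of $\theta_u$. Hence $|\mathbb E[\theta_u\zeta_u]|\le\frac12\sigma^2e^{-\gamma(u-t)}$. There are at most $N/2$ pairs, so

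$$\frac{\sigma^2}4\Big(0.4N-2\sum_{\text{pairs}}e^{-\gamma(u-t)}\Big)\le\Phi(e^{-2\gamma})\le0.4N\sigma^2.\tag{6}$$

Now fix $\gamma=\ell/40$. The sum in (6) is at most $N/20+Ne^{-3}/2$, so $\Phi(e^{-2\gamma})\ge N\sigma^2/16$. The Poisson formula reads

$$\Phi(e^{-2\gamma})=\frac1\pi\int_{-\pi/2}^{\pi/2}p_\gamma(\omega)\Phi(e^{2i\omega})\,d\omega,\qquad p_\gamma(\omega)=\frac{\sinh\gamma\cosh\gamma}{\sinh^2\gamma+\sin^2\omega}.$$

We have $p_\gamma\le2/\gamma$ everywhere, and $p_\gamma\le(3\gamma/\ell)\,p_\ell$ for $\ell\le|\omega|\le\pi/2$. Using $\Phi\ge0$, and the upper bound in (6) with $\ell$ in place of $\gamma$,

$$\frac2{\pi\gamma}\int_{-\ell}^{\ell}\Phi(e^{2i\omega})\,d\omega\ge\Phi(e^{-2\gamma})-\tfrac3{40}\Phi(e^{-2\ell})\ge0.03N\sigma^2.$$

This is stronger than (5).

**Case 2: there are at least $N/20$ short pairs.**

*Windows.* Divide time into windows of length $n=160m$, and assume $N\ge160n$. Take $c_0$ small enough that $n\lambda\le1$. Fix $\omega\in[\frac1{4n},\frac1{2n}]$. This interval lies in $[-\ell,\ell]$, and both its length and its left endpoint are $\gtrsim\ell$.

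Call a short pair, and its minibatch, *active* if it lies inside a complete window. Each boundary cuts at most $m$ short pairs, and the incomplete window contains at most $n$ pairs. So at least $3N/80$ pairs are active.

Call a window *good* if it contains at least $2m=n/80$ active pairs. The other windows contain at most $N/80$ active pairs in total, and each window contains at most $n/2$. Hence at least $N/(20n)$ windows are good.

Let $\mathbb E'$ denote expectation conditional on all inactive minibatches. Under this conditioning, the matrix products over different windows are independent. A window with product $G$ therefore maps the conditional second moment $\Sigma=\mathbb E'[M_tM_t^\top]$ to $\mathbb E'Q$, where $Q=G\Sigma G^\top$. By Lemma 2, no window decreases its determinant. We show that each good window satisfies

$$\mathbb E\log\frac{\det\mathbb E'Q}{\det\Sigma}\gtrsim n\sigma^2\ell^2.\tag{7}$$

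*Variance within a window.* Number the times in the window $1,\dots,n$, and let $G_t$ be its partial products. These and their inverses have norm at most $e$. Each noise variable occurs in at most two factors. Hence their partial derivatives of order at most three are $O(1)$ whenever all variables lie in $[-\lambda,\lambda]$.

We will twice use the following consequence of Taylor's theorem, applied to one variable at a time. For a function of at most $n$ independent centered variables in $[-\lambda,\lambda]$ with $O(1)$ second derivatives, the mean differs from the value at zero by $O(n\lambda^2)$.

For an active pair $i=(t,u)$ with variable $\varepsilon^{(i)}$, define

$$K_i=G_t^{-1}YG_t+G_u^{-1}YG_u,$$

evaluated with all active variables set to zero. This matrix is traceless and bounded. At the same point, $\partial_iG=GK_i$ and $\partial_iQ=G(K_i\Sigma+\Sigma K_i^\top)G^\top$. Symmetry of $\varepsilon^{(i)}$ and the Taylor estimate give

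$$\mathbb E'[\varepsilon^{(i)}Q]=\sigma^2\big(\partial_iQ+O(n\lambda^2)\|\Sigma\|_F\big).$$

Put $\chi_i=\|\mathbb E'[\varepsilon^{(i)}Q]\|_F/(\sigma^2\|\Sigma\|_F)$. Then $\chi_i=O(1)$, so $\sigma^2\sum_i\chi_i^2=O(1)$. Bessel's inequality and Lemma 2 yield

$$\log\frac{\det\mathbb E'Q}{\det\Sigma}\gtrsim\sigma^2\sum_i\chi_i^2.\tag{8}$$

*Eliminating $\Sigma$.* Let $X=\begin{pmatrix}0&1\\1&0\end{pmatrix}$. Expanding traceless matrices in the orthogonal basis $\Omega,X,X\Omega$ shows that

$$\|[K,K']\|_F=\sqrt2\,\|K\|_F\|K'\|_F\sin\angle(K,K').$$

Also $(K\Sigma+\Sigma K^\top)\Omega=[K,\Sigma\Omega]$ for traceless $K$, and $\Sigma\Omega$ is traceless. The sine of the angle between lines obeys the triangle inequality. Applying it to $K_i$, $\Sigma\Omega$ and $K_{i'}$ gives

$$\chi_i+\chi_{i'}\ge c\,\|[K_i,K_{i'}]\|_F-O(n\lambda^2).$$

Let $K_i^0$ be the value of $K_i$ when the inactive variables also vanish. Averaging over those variables, Jensen's inequality and the Taylor estimate give

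$$\mathbb E(\chi_i+\chi_{i'})\ge c\,\|[K_i^0,K_{i'}^0]\|_F-O(n\lambda^2).\tag{9}$$

*The noiseless commutator.* Since $Y=(\Omega+X)/2$ and $R^{-1}X=XR$,

$$K_i^0=\Omega+\cos\big(\vartheta(u-t)\big)XR^{t+u}.$$

Its coordinates are $(1,h_i)$, where $h_i\in\mathbb R^2$ lies on the line at angle $\vartheta(t+u)$. Because $u-t$ is odd, $\|h_i\|=\sin(\omega(u-t))\ge\sin\omega$.

List $2m$ active pairs of the good window in order of first use, and match each of the first $m$ with the pair $m$ places later. For matched pairs $i=(t,u)$ and $i'=(t',u')$, the integer $j=t'+u'-t-u$ is even and lies in $[m,2n]$. Thus $|\sin(\vartheta j)|=\sin(\omega j)\ge\sin(1/640)$, and

$$\|[K_i^0,K_{i'}^0]\|_F\gtrsim\|h_i-h_{i'}\|\ge\|h_i\|\,|\sin(\vartheta j)|\gtrsim\ell.$$

Since $n\lambda^2=O(c_0^2\ell)$, the right side of (9) is $\gtrsim\ell$ for small $c_0$. Summing over the $m$ matches gives $\mathbb E\sum_i\chi_i^2\gtrsim n\ell^2$. With (8), this proves (7).

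Finally, Jensen's inequality, the bound $\operatorname{tr}\ge2\sqrt{\det}$, and (7) summed over good windows give

$$\log\mathbb E\|M_N\|_F^2\ge\tfrac12\,\mathbb E\log\det\mathbb E'[M_NM_N^\top]\gtrsim N\sigma^2\ell^2.$$

Integrating over $\omega\in[\frac1{4n},\frac1{2n}]$ proves (5). ∎

### A.4 Proof of Theorem 2

Constants may now depend on $k$. Let $\ell=\eta L$ be small and put $\sigma^2=\ell^2/b$. For minibatch $i$, write

$$J_i=\eta\begin{pmatrix}A_i&B_i\\-B_i^\top&C_i\end{pmatrix},\qquad J=\mathbb EJ_i=D+S,\qquad\Delta_i=J_i-J=H_i+W_i.$$

Here $D,H_i$ are symmetric and block diagonal, while $S,W_i$ are skew-symmetric and block off-diagonal. We call these matrices *letters*. Each has norm at most $2\ell$, and Assumption 1 gives

$$D\succeq\eta\mu I,\qquad\mathbb EH_i^2\preceq\tfrac\ell bD\preceq\sigma^2I,\qquad\mathbb EW_i^\top W_i\preceq\sigma^2I.\tag{10}$$

The matrix $Z=\operatorname{diag}(I,-I)$ commutes with symmetric letters and anticommutes with skew ones. A half-step is $I-\Pi J_i$, where $\Pi$ is $\Pi_x=(I+Z)/2$ or $\Pi_y=(I-Z)/2$.

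Let $M$ be the product over one block, and let $F$ be one noiseless round. On symmetric matrices define

$$\mathcal T\Sigma=\mathbb E[M\Sigma M^\top],\qquad\mathcal F\Sigma=F\Sigma F^\top.$$

**The noiseless part.** The matrix $P=I-\frac12(D+ZS)=I+O(\ell)$ is symmetric. Since

$$P+\tfrac12J=\begin{pmatrix}I&0\\-\eta\,\mathbb EB_i^\top&I\end{pmatrix},$$

the update rule says $(P+J/2)(F-I)=-J$. Equivalently, $P(F-I)=-J(F+I)/2$. Hence

$$\Gamma:=P-F^\top PF=\tfrac12(I+F)^\top D(I+F)\succeq0.$$

Use the inner product $\langle U,V\rangle_P=\operatorname{tr}(PUPV)$, whose norm is equivalent to $\|\cdot\|_F$. As $0\preceq P-\Gamma\preceq P$,

$$\|\mathcal F\Sigma\|_P^2\le\|\Sigma\|_P^2-\operatorname{tr}(\Gamma\Sigma P\Sigma).$$

Fix a symmetric $\Sigma$ with $\|\Sigma\|_F=1$, and put

$$\mathcal E_0=\langle\Sigma,\Sigma-\mathcal F^k\Sigma\rangle_P=\tfrac12\big(\|\Sigma\|_P^2-\|\mathcal F^k\Sigma\|_P^2\big)+\tfrac12\|\Sigma-\mathcal F^k\Sigma\|_P^2.$$

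Because $\mathcal F$ is a contraction and $I-\mathcal F^k=(kI+O(\ell))(I-\mathcal F)$,

$$\mathcal E_0\gtrsim\|D^{1/2}(I+F)\Sigma\|_F^2+\|\Sigma-\mathcal F\Sigma\|_F^2.$$

Next use the relations

$$\Sigma(I+F^\top)=(I+F)\Sigma F^\top+(\Sigma-\mathcal F\Sigma),$$

$$\Sigma-\mathcal F\Sigma=[S,\Sigma]+D\Sigma+\Sigma D+O(\ell^2).$$

Multiplying the first by $D^{1/2}$, and then applying the second, gives

$$\|D^{1/2}\Sigma\|_F^2\lesssim\mathcal E_0,\qquad\|[S,\Sigma]\|_F\lesssim\sqrt{\mathcal E_0}+\ell^2.\tag{11}$$

By (10), it follows that $\mathcal E_0\gtrsim\eta\mu$ and $\mathbb E\|H_i\Sigma\|_F^2\lesssim\ell\mathcal E_0$.

**Expanding the noise.** The quantity $\langle\Sigma,(\mathcal T-\mathcal F^k)\Sigma\rangle_P$ is a linear combination, with bounded coefficients, of $O(1)$ monomials $\mathbb E\operatorname{tr}(\Sigma U\Sigma V)$. Here $U,V$ are products of letters and copies of $Z$, and at least one letter is random. The *degree* is the number of letters. A monomial vanishes if some minibatch occurs in it exactly once.

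Let $X,X'$ be deterministic, and let $U,V$ contain $j$ letters in total. Then

$$\big(\mathbb E\|UXV\|_F^2\big)^{1/2}\lesssim\sigma\ell^{j-1}\|X\|_F\quad\text{if at least one letter is random,}\tag{12}$$

$$|\mathbb E\operatorname{tr}(XUX'V)|\lesssim\sigma^2\ell^{j-2}\|X\|_F\|X'\|_F\quad\text{if at least two are random.}\tag{13}$$

For (12), apply (10) to a random letter nearest to $X$, and bound the other letters in operator norm. For (13), cut the cyclic product into two arcs, each containing a random letter and one of $X,X'$. Then apply Cauchy–Schwarz and (12).

In particular, monomials of degree at least four contribute $O(\sigma^2\ell^2)$. In degrees two and three only one minibatch can occur, so we drop its index. Set

$$\mathcal E_1=\mathbb E\|[W,\Sigma]\|_F^2,\qquad\mathcal E=\mathcal E_0+\mathcal E_1.$$

**Degree two.** Both letters are random, so we may set $P=I$ and $J=0$. Both players use every minibatch, so the linear part of $M$ is $-\sum_{i=1}^k\Delta_i$. By balance, its quadratic part has mean

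$$\tfrac k2\,\mathbb E[(\Pi_y\Delta\Pi_x+\Pi_x\Delta\Pi_y)\Delta]=\tfrac k2\,\mathbb E[W\Delta].$$

Using $\operatorname{tr}(W\Sigma H\Sigma)=0$, the degree-two contribution is

$$\begin{aligned}
k\,\mathbb E\big[\operatorname{tr}(\Sigma\Delta\Sigma\Delta^\top)+\operatorname{tr}(\Sigma W\Delta\Sigma)\big]
&=k\,\mathbb E\big[\operatorname{tr}(\Sigma H\Sigma H)-\tfrac12\|[W,\Sigma]\|_F^2-\operatorname{tr}([W,\Sigma]H\Sigma)\big]\\
&\le2k\,\mathbb E\|H\Sigma\|_F^2-\tfrac k4\mathcal E_1\\
&\le O(\ell)\mathcal E_0-\tfrac k4\mathcal E_1.
\end{aligned}$$

**Degree three.** Write $\approx$ for equality up to $O(\sigma\ell\sqrt{\mathcal E}+\sigma^2\ell^2)$. We show that every cubic monomial is $\approx0$. At least two of its letters are random, which gives two rules.

1. A monomial with $D$ or $H$ adjacent to $\Sigma$ is $\approx0$. That product has root-mean-square Frobenius norm $O(\sqrt{\mathcal E})$, and (12) bounds the remaining factor by $O(\sigma\ell)$.
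2. A skew letter may be exchanged with an adjacent $\Sigma$. For $W$, the error is $O(\sigma\ell\sqrt{\mathcal E_1})$ by Cauchy–Schwarz and (12). For $S$, it is $O(\sigma^2(\sqrt{\mathcal E_0}+\ell^2))$ by (11) and (13).

Suppose $U$ or $V$ contains a symmetric letter. Move the copies of $Z$ to the right end of that product. Then move the preceding $\Sigma$ past skew letters until rule 1 applies.

Otherwise all letters are skew. Up to sign and $\approx$, the monomial equals

$$\tau(X_1,X_2,X_3)=\mathbb E\operatorname{tr}(\Sigma Z^p\Sigma Z^qX_1X_2X_3),$$

with $p,q\in\{0,1\}$ and $X_1,X_2,X_3\in\{S,W\}$. Moving $X_3$ around the trace gives

$$\tau(X_1,X_2,X_3)\approx(-1)^{p+q}\,\tau(X_3,X_1,X_2).$$

If $p\ne q$, three such moves give $\tau\approx-\tau$.

If $p=q$, then $\tau$ is invariant under cyclic shifts, up to $\approx$. Transposing, and moving one $\Sigma$ past the three letters, gives

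$$\tau(X_1,X_2,X_3)=-\mathbb E\operatorname{tr}(Z^p\Sigma Z^p\Sigma X_3X_2X_1)\approx-\tau(X_3,X_2,X_1).$$

Two of the three letters coincide, so their reversal is a cyclic shift. Again $\tau\approx-\tau$. In both cases $\tau\approx0$.

**Conclusion.** Add all contributions, and absorb $\sigma\ell\sqrt{\mathcal E}$ by Young's inequality. For small $\ell$,

$$\langle\Sigma,\mathcal T\Sigma\rangle_P-\|\Sigma\|_P^2\le-c\,\mathcal E+c'\sigma^2\ell^2\le-c\,\ell/\kappa+c'\ell^4/b.$$

Under the stated step-size condition, with a small enough constant, this yields

$$\langle\Sigma,\mathcal T\Sigma\rangle_P\le(1-2\delta)\|\Sigma\|_P^2\quad\text{for all symmetric }\Sigma,\tag{14}$$

where $\delta$ is a positive constant times $\eta\mu$.

A linear map that preserves a proper cone in finite dimension has its spectral radius as an eigenvalue, with an eigenvector in the cone (Berman and Plemmons, 1994, Chapter 1). The map $\mathcal T$ preserves the positive semidefinite cone, so (14) bounds its spectral radius by $1-2\delta$.

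Put $r=1-\delta$ and $\Sigma_0=z_0z_0^\top$. The series $\Xi=\sum_{j\ge0}r^{-j-1}\mathcal T^j\Sigma_0$ converges and solves $(r-\mathcal T)\Xi=\Sigma_0$. Pairing this equation with $\Xi$ and using (14) gives $\|\Xi\|_P\le\|\Sigma_0\|_P/\delta$. Every term of the series is positive semidefinite, so

$$\mathbb E\|z_{jk}\|^2\le r^{j+1}\operatorname{tr}\Xi\lesssim\sqrt d\,\delta^{-1}r^j\|z_0\|^2.$$

An incomplete block changes the norm by at most a constant factor. This proves the stated bound, and Theorem 1 supplies the matching lower bound on $T$. ∎

### A.5 Proof of Theorem 3

Estimates (10)–(13) do not use balance. By (13), the whole noise contribution is $O(\ell^2/b)$, while $\mathcal E_0\gtrsim\ell/\kappa$. Hence (14) holds for $\ell=c\min\{1,b/\kappa\}$, and $T=O(\kappa+\kappa^2/b)$.

For the lower bound, take $v_\xi=\pm\ell$ with equal probabilities in (1), so that $\sigma^2=\ell^2/b$. The half-steps are $I-ve_1e_2^\top$ and $I+ve_2e_1^\top$.

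In the product over a block, each off-diagonal entry of the linear part has variance $k\sigma^2$. The quadratic part has mean $-\sigma^2\operatorname{diag}(k_y,k_x)$. Monomials of higher degree have mean $O(\sigma^2\ell)$. So a block multiplies $(\mathbb E\hat x^2,\mathbb E\hat y^2)$ by the matrix in (3), up to an error $O(\sigma^2\ell)\,\mathbb E(\hat x^2+\hat y^2)$.

For an unbalanced schedule, $\det\Lambda=4k_xk_y-k^2<0$. Thus the symmetric matrix $\Lambda$ has a positive eigenvalue. Its eigenvector can be taken with positive entries, since the off-diagonal entries of $\Lambda$ are positive. Pairing with this eigenvector shows growth by a factor of at least $1+c\ell^2/b$ per block, for small $\ell$. Lemma 1 with $r=2$ and $g=c/b$ completes the proof. ∎

### A.6 Proof of Theorem 4

Let $G$ be the product of the half-steps (1) over one block. Then $Q=G\Sigma G^\top$ is a polynomial of degree at most $4k$ in the minibatch couplings.

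This polynomial is nonconstant for every nonzero $\Sigma\succeq0$. To see this, set all couplings equal to $v$. Since $G'(0)=k\Omega$ is invertible, $G(v)\Sigma^{1/2}$ is a nonconstant polynomial, so $\operatorname{tr}Q=\|G(v)\Sigma^{1/2}\|_F^2$ is unbounded. By compactness, the vector of nonconstant coefficients of $Q$ has norm at least $c\|\Sigma\|_F$.

Take $v_\xi$ uniform on $[-\ell,\ell]$. The minibatch couplings divided by $\ell$ have a joint density that does not depend on $\ell$. Under that density, standard deviation is a norm on polynomials of degree at most $4k$ modulo constants. Equivalence of norms gives

$$\mathbb E\|Q-\mathbb EQ\|_F^2\ge c\,\ell^{8k}\|\Sigma\|_F^2.$$

By Lemma 2, for small $\ell$ each block multiplies the determinant of the second moment by at least $1+c\ell^{8k}$. Lemma 1 with $r=8k$ proves the theorem. ∎
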